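\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand\mc{\mathcal}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\title{Noisy Nonadaptive Group Testing with a Sliding Window:\\ A Short Proof of Li--Mazumdar's Theorem and Optimal Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group testing asks for the at most $K$ defective items among $N$, given the outcomes of pooled tests. For $K=\Theta(N^\alpha)$ and outcomes flipped by a binary symmetric channel, Li and Mazumdar gave a nonadaptive scheme with $\mc O(\epsilon^{-1}K\log N)$ tests and decoding complexity $\mc O(\epsilon^{-2}K^{1+\epsilon})$. We give (1) a short proof of this theorem, including its explicit number of tests and its error exponent. The decoder is one depth-first search, which abandons a path when its last $r$ nodes lack a majority of positive tests, and the analysis is one union bound. The same tests serve every $r$, so $r$ may be chosen after the outcomes are seen. This leads to (2) a scheme with $\mc O(K\log N)$ tests and $\mc O(K\log N)$ word operations, for all $K\ge\log_2N$ and all flipping probabilities below $1/2$, which answers a question of Price, Scarlett and Tan and of Li and Mazumdar.
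\end{abstract}

\section{Introduction}
\emph{Group testing} goes back to Dorfman~\cite{Dor43}. A test examines a pool of items and reports whether the pool contains a defective, and the task is to find all defectives with few tests and little computation. We consider nonadaptive designs, in which all pools are fixed in advance, and ask for exact recovery with high probability.

Without noise, the \emph{fast binary splitting} algorithm of Price and Scarlett~\cite{PS20} and of Cheraghchi and Nakos~\cite{CN20} needs $\mc O(K\log N)$ tests and as many operations. Wang, Gabrys and Guruswami~\cite{WGG23} sharpened its constants.

With noise, a single false negative can hide a defective from that algorithm. Price, Scarlett and Tan~\cite{PST23} repaired this at the price of decoding complexity $\mc O((K\log N)^{1+\epsilon})$. Li and Mazumdar~\cite{LM24} obtained $\mc O(\epsilon^{-2}K^{1+\epsilon})$ for $K=\Theta(N^\alpha)$, and $\mc O(\epsilon^{-1}K\log N)$ when false negatives have probability $\mc O(K^{-\epsilon})$. Both papers ask whether $\mc O(K\log N)$ is possible under constant noise. The Gacha scheme~\cite{GW23} uses $\mc O(K\log N)$ tests and $K\,\mathrm{poly}(\log N)$ operations, but for exact recovery it needs $\log K\le(\log N)^{1-\Omega(1)}$.

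In this paper we reprove the main theorem of Li and Mazumdar~\cite[Theorem 5.4.1]{LM24}, keeping their test design and changing the decoder. Apart from a one-line binomial tail bound and the substitution of parameters, the whole proof is Lemma~\ref{lem:window}. We then use that lemma to answer the question above. The table compares the bounds for the binary symmetric channel and $K=\Theta(N^\alpha)$.

\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Scheme & Tests & Decoding\\ \hline
GROTESQUE~\cite{CJBJ17} & $\mc O(K\log K\log N)$ & $\mc O(K(\log N+\log^2K))$\\ \hline
Price--Scarlett--Tan~\cite{PST23} & $\mc O(\epsilon^{-1}K\log N)$ & $\mc O(\epsilon^{-1}(K\log N)^{1+\epsilon})$\\ \hline
Li--Mazumdar~\cite{LM24}; Theorem~\ref{thm:bsc} & $\mc O(\epsilon^{-1}K\log N)$ & $\mc O(\epsilon^{-2}K^{1+\epsilon})$\\ \hline
Theorem~\ref{thm:opt} & $\mc O(K\log N)$ & $\mc O(K\log N)$\\ \hline
\end{tabular}
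\end{center}

\textbf{Organization.} Section~\ref{sec:prelim} fixes the model and reviews the methods we build on. Section~\ref{sec:bsc} contains the short proof and ends with Theorem~\ref{thm:bsc}. It needs nothing from the later sections. Section~\ref{sec:bac} treats rare false negatives with the same decoder, and Section~\ref{sec:opt} proves Theorem~\ref{thm:opt}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Group Testing}
Fix a defective set $S$ of at most $K$ of the $N$ items. Independently for each test, a negative outcome is flipped with probability $\rho$ and a positive one with probability $\rho'$. The case $\rho=\rho'$ is the \emph{$\rho$-Binary Symmetric Channel} ($\rho$-BSC). Our designs are random, and our bounds hold for every fixed $S$. For a uniformly random $S$, as in~\cite{LM24}, averaging gives a fixed test matrix with the same guarantees.

We write $M$ for the number of tests and $D$ for the decoding complexity. As in~\cite{PST23}, $D$ counts operations on words of $\mc O(\log N)$ bits, and the random choices of the design are stored and can be looked up in constant time. A decoder that exceeds its stated bound on $D$ is stopped, and this counts as an error. Throughout, $N$ is large and $\log$ is the natural logarithm.

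For $0<p<\frac12$ put $\theta(p):=2\sqrt{p(1-p)}<1$. The following bound is standard.

\begin{lemma}\label{lem:maj}
Among $m$ independent events of probability at most $p$ each, at least half occur with probability at most $\theta(p)^m\le(4p)^{m/2}$.
\end{lemma}
\begin{proof}
If $X$ events occur and $\lambda:=\frac{1-p}{p}$, then $\mathbb P(X\ge\frac m2)\le\lambda^{-m/2}\,\mathbb E[\lambda^X]\le\lambda^{-m/2}(1-p+p\lambda)^m=\theta(p)^m$.
\end{proof}

\subsection{Background}
\subsubsection{Binary splitting and sub-tree decoding}
Binary splitting~\cite{PS20,CN20} arranges the items in a binary tree and hashes the nodes of each level into $\mc O(K)$ tests. The repeated tests and the extra levels that we use are from~\cite{PST23,LM24}. Both of these papers take a majority at each node and then a second majority along paths of $r$ nodes. In~\cite{PST23} a node is judged by all such paths below it. In~\cite{LM24} the decoder advances in stages of $r$ levels, carries false nodes from one stage into the next, and removes the last ones in a separate phase.

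We take a single majority, over the tests of the last $r$ nodes visited, and take it at every node. This removes the stages, the tracking of false nodes and the final phase. Abandoning a path that disagrees too much with the received data is the old idea of sequential decoding~\cite{Woz57}.

\subsubsection{Non-binary trees}
The shortest earlier route we know to bounds of this order is outlined in~\cite[Appendix D]{PST23} and comes from heavy-hitters algorithms. It replaces the binary tree by one of polynomially large degree, and runs a noisy group testing scheme such as NCOMP~\cite{CCJS11} on each level. Lemma~\ref{lem:window} with $r=1$ and large $b$ is essentially that approach, and we claim no credit for this case.

Our proof of Theorem~\ref{thm:bsc} needs no new tree, no group testing scheme as a subroutine and no induction over levels, and it gives the explicit constants of~\cite{LM24}. The saving over that outline is more modest than the saving over the two binary-tree proofs. However, the outline builds the trade-off between time and error into the tests, while the window leaves it to the decoder. Section~\ref{sec:opt} depends on this difference.

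\section{Window scheme: $\rho$ - Binary Symmetric Channel}\label{sec:bsc}
\subsection{Testing procedure}\label{sec:design}
Take $K$ complete $b$-ary trees with roots on level $0$. Until Section~\ref{sec:opt}, $b=2$. Identify the items with distinct nodes of a level $h\ge1$, where $Kb^h\ge N$, and let the trees continue to a level $L\ge h$. The \emph{chain} of an item is the path from the root to the item, continued through first children to level $L$.

Each of the levels $1,\dots,L$ gets $C'$ independent \emph{rows} of $\zeta K$ tests. A row sends every node of its level to one of its tests, uniformly and independently. An item takes part in the tests of the nodes on its chain. Thus $M=\zeta C'KL$.

\subsection{Decoding algorithm and analysis}
The \emph{window} of a node $v$ on level at least $r$ consists of the last $r$ nodes on the path from the root to $v$. The window \emph{passes} if more than half of its $C'r$ tests are positive. The decoder searches the trees depth first and turns back at every window that does not pass.

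\begin{algorithm}[ht]
\caption{Window decoder: call \textsc{Visit} on every root}\label{alg:window}
\begin{algorithmic}[1]
\Procedure{Visit}{$v$}
\State \textbf{if} $v$ has a window and it does not pass, \textbf{then} discard $v$ and \textbf{return}
\State \textbf{if} $v$ is on level $L$, \textbf{then} output its ancestor on level $h$, unless already output
\State \textbf{else} call \textsc{Visit} on each child of $v$
\EndProcedure
\end{algorithmic}
\end{algorithm}

A visited node that is not discarded is \emph{kept}. A visit costs $\mc O(C')$ operations, since we can store running totals of positive tests along the current path, and repeated outputs are consecutive.

Call a node \emph{marked} if it is a root or lies on the chain of a defective item. Each level has at most $K$ marked nodes, and the parent of a marked node is marked.

\begin{lemma}\label{lem:window}
Let $p:=\max\{\rho,\rho'\}+\frac1\zeta<\frac12$ and $L=h+r-1$. With probability at least $1-Khb^r\theta(p)^{C'r}$, the decoder outputs $S$ and visits at most $2K(h+r)b^r$ nodes.
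\end{lemma}
\begin{proof}
Call a window \emph{pure} if the node just above it is marked and its own nodes are all marked or all unmarked. A pure window ends $r$ levels below a marked node on one of the levels $0,\dots,h-1$, so there are at most $Khb^r$ of them.

A test of a marked node is negative with probability $\rho'\le p$. A test of an unmarked node is positive only if it also holds a marked node or is flipped, which has probability at most $\frac1\zeta+\rho\le p$. The tests of a window lie in different rows and are therefore independent. By Lemma~\ref{lem:maj} and a union bound, with the stated probability every marked pure window passes and no unmarked pure window does.

In that case no marked node is discarded, so every defective is output. A path that leaves the marked nodes is cut at its $r$th unmarked node at the latest. Hence every node kept on level $h+r-1$ has a marked ancestor on level $h$, so only defectives are output. For the same reason, every visited node lies at most $r$ levels below one of the at most $K(h+r)$ marked nodes, and $1+b+\dots+b^r\le2b^r$.
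\end{proof}

\subsection{Summary of the $\rho$-BSC scheme}
Let $K=\Theta(N^\alpha)$ and $p=\rho+\frac1\zeta$, with $2ep<1$. Apply Lemma~\ref{lem:window} with
\[
b=2,\qquad h=\lceil\log_2(N/K)\rceil,\qquad r=\lceil\tfrac\epsilon2\log_2K\rceil .
\]

\emph{Number of tests.} Once $\epsilon\log_2K\ge1$, we have $L=h+r-1\le\log_2(N/K)+\epsilon\log_2K$.

\emph{Decoding complexity.} We have $D=\mc O(C'KL2^r)=\mc O(C'LK^{1+\epsilon/2})$, which is $o(K^{1+\epsilon})$ for any fixed parameters. If $C'=\mc O(\epsilon^{-1})$ and $\epsilon\le1$, then $\log K\le2\epsilon^{-1}K^{\epsilon/2}$ gives $D=\mc O(\epsilon^{-2}K^{1+\epsilon})$ uniformly in $\epsilon$.

\emph{Error probability.} Since $h2^r=\mc O(K^\epsilon)$ and $\theta(p)^2\le2ep<1$, the error probability is at most
\[
Kh2^r(2ep)^{C'r/2}=\mc O\bigl(K^{1+\epsilon+\frac{\epsilon C'}4\log_2(2ep)}\bigr).
\]
This exponent equals $\nu-\epsilon-\frac\epsilon2\log_2(2e)$, with $\nu$ as below. We have proved \cite[Theorem 5.4.1]{LM24}:

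\begin{theorem}\label{thm:bsc}
Consider the $\rho$-BSC and $K=\Theta(N^\alpha)$, where $0<\alpha<1$. Let $C',\zeta,\epsilon>0$ satisfy $2e(\rho+\frac1\zeta)<1$ and
\[
\nu:=\frac{\epsilon C'}4\Bigl(\log_2\bigl(\rho+\tfrac1\zeta\bigr)+\log_2(2e)\cdot\frac{C'+2}{C'}\Bigr)+1+2\epsilon<0 .
\]
Then a nonadaptive scheme with at most $\zeta C'K(\log_2\frac NK+\epsilon\log_2K)$ tests and decoding complexity $\mc O(\epsilon^{-2}K^{1+\epsilon})$ recovers $S$ exactly, with error probability $\mc O(K^\nu)$. For $\epsilon\le1$, one can have $\nu<0$ with $C'=\mc O(\epsilon^{-1})$, and then $M=\mc O(\epsilon^{-1}K\log N)$.
\end{theorem}

If $C'$ or $\zeta K$ is not an integer, give level $j$ exactly $\lfloor C'j\rfloor-\lfloor C'(j-1)\rfloor$ rows of $\lfloor\zeta K\rfloor$ tests. A window then has more than $C'r-1$ tests and $p$ grows by $\mc O(1/K)$, so the error bound changes by a constant factor.

\section{Window scheme: $(\rho,\rho')$ - Binary Asymmetric Channel}\label{sec:bac}
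\subsection{Decoding procedure and analysis}
When false negatives are rare, windows of one node suffice. Let $\rho<\frac12$ be constant, $\rho'\le\beta K^{-\epsilon}$ with $0<\epsilon\le1$, and $K=\Theta(N^\alpha)$. Fix $A>0$. Choose an integer $\zeta$ with $q:=\rho+\frac2\zeta<\frac12$, and an integer $C'=\mc O(\epsilon^{-1})$ with $\theta(q)^{C'}\le\frac1{32}$ and $\epsilon C'\ge2A+4$. Run Algorithm~\ref{alg:window} with $r=1$, $h=\lceil\log_2(N/K)\rceil$ and $L=h+d$, where $d=\lceil(A+2)\log_2K\rceil$.

\emph{Missed defectives.} By Lemma~\ref{lem:maj}, some marked node is discarded with probability at most $KL(4\beta K^{-\epsilon})^{C'/2}=\mc O(K^{-A})$.

\emph{False outputs.} At most $K$ tests of a row hold a defective. By Hoeffding's inequality, except with probability $C'Le^{-2K/\zeta}$, no row has more than $q\zeta K$ positive tests. Condition on placements of the marked nodes and on noise for which this holds. All outcomes are now fixed, and the unmarked nodes are still placed independently. So they pass independently, each with probability at most $\frac1{32}$. A false output requires a path of $d+1$ passing unmarked nodes just below a marked node of level less than $h$. This has probability at most $Kh\,2^{d+1}32^{-(d+1)}=\mc O(K^{-A})$.

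\emph{Decoding complexity.} Put $T=4K(L+1)$. If $T$ non-root nodes are visited, they have at least $T/2$ distinct parents, all kept and at most $T/4$ of them marked. So at least $T/4$ of the first $T$ non-root visits find an unmarked node that passes. Given the earlier visits, each does so with probability at most $\frac1{32}$. The event therefore has probability at most $2^T32^{-T/4}=2^{-T/4}$. Otherwise $D=\mc O(C'T)$.

\begin{theorem}\label{thm:bac}
Let $\rho<\frac12$ and $A>0$ be constants, $\rho'=\mc O(K^{-\epsilon})$ with $0<\epsilon\le1$, and $K=\Theta(N^\alpha)$. Then $S$ can be recovered exactly with $M,D=\mc O(\epsilon^{-1}K\log N)$ and error probability $\mc O(K^{-A})$.
\end{theorem}

These are the orders claimed in~\cite[Theorem 6.1.1]{LM24}. We do not prove the explicit error exponent stated there, which cannot hold in general. For large fixed $C'$ it tends to $-\infty$ as the parameter $r$ of that theorem grows, while $M$ stays the same. But let $\rho>0=\rho'$, let $S$ be a random $K$-set, and let $x\in S$ be random. The number $t$ of tests that meet $S$ exactly in $x$ has mean at most $M/K$. If $S\setminus\{x\}$ is the defective set, these tests all flip with probability $\rho^t$, and the outcomes are then distributed as under $S$. So the average error probabilities for sizes $K-1$ and $K$ sum to at least $\rho^{M/K}=K^{-\mc O(1)}$. Both sizes have probability $K^{-\mc O(1)}$ under the prior of~\cite{LM24}.

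\section{Window scheme: optimal decoding under constant noise}\label{sec:opt}
Long windows are needed only for a few unlucky defectives. We therefore split the items into groups with $\mc O(\log N)$ defectives each, a reduction also used in~\cite{LNNT16,GW23,LM24}. In each group we try $r=1,2,\dots$ until separate \emph{check tests} confirm the answer.

\subsection{Testing procedure}
Fix constants $\rho,\rho'<\frac12$, an integer $A\ge1$, and an integer $\zeta$ with $p:=\max\{\rho,\rho'\}+\frac1\zeta<\frac12$. Assume $\log_2N\le K\le N$, and put
\[
n=\lceil\log_2N\rceil,\quad a=6A+18,\quad k=an,\quad G=\lceil K/n\rceil,\quad b=\lceil\sqrt n\rceil,\quad h=\lceil n/\log_2b\rceil .
\]
Let $m$ be the least integer with $\theta(p)^m\le b^{-a}$. Then $m=\Theta(\log b)$, $hm=\mc O(n)$ and $b^h\ge N$. For large $N$ we also have $k\le b^3$ and $h\le n\le b^2$.

\emph{Groups.} Send each item independently to a uniformly random one of $G$ groups. A group has at most $n$ defectives on average, so some group has more than $k$ with probability at most $G(e/a)^{k}\le N^{1-a}$. Condition on a grouping for which this does not happen. Each group gets its own independent copy of the tests below, with the items of other groups left out. Write $S_g$ for the defectives of group $g$.

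\emph{Tree tests.} Use the design of Section~\ref{sec:design} with $k$ in place of $K$, degree $b$, $C'=m$ and $2h$ levels, but with \emph{packed} rows. A packed row draws an independent uniform offset $s$ for each parent and sends its children to the tests $s,s+1,\dots,s+b-1$ modulo $\zeta k$. Two nodes of a level still share a test with probability at most $\frac1{\zeta k}$. This and the independence of the rows are all that Lemma~\ref{lem:window} uses about the placements.

\emph{Check tests.} There are $4ah$ independent \emph{blocks}. A block has $kb$ labels, arranged as the children of $k$ parents and placed in $m$ packed rows of $\zeta k$ tests. Each node $x$ of level $h$ draws an independent uniform label $\varphi(x)$, and an item takes part in the tests of its label.

In total, $M=G(2h+4ah)m\zeta k=\mc O(K\log N)$.

\subsection{Decoding algorithm and analysis}
Packing lets us use the standard device of keeping several counters in one word.

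\begin{lemma}\label{lem:pack}
After $\mc O(M)$ preprocessing, the majorities of all $b$ children of a parent, each over its $m$ tests, can be computed as the bits of one word in time $\mc O(m)$. The children with a positive majority can then be listed in time $\mc O(m)$ each.
\end{lemma}
\begin{proof}
Let $f=\lceil\log_2m\rceil+1$, so that $bf\le n$ for large $N$. For each row and offset $s$, store the outcomes $s,\dots,s+b-1$ in $b$ fields of $f$ bits of one word. Each such word is obtained from the previous one by a shift and an insertion. Given a parent, add its $m$ words, and add $2^{f-1}-\lfloor m/2\rfloor-1$ to every field. No field overflows, and its top bit is set exactly when its count exceeds $m/2$. Mask out the other bits. A set bit is found by binary search in $\mc O(\log b)$ steps.
\end{proof}

\begin{lemma}\label{lem:check}
Let $F$ be a set of at most $k$ nodes of level $h$, chosen independently of the check tests. In time $\mc O(kn)$ one can decide whether $F=S_g$, with error probability at most $N^{-a}$.
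\end{lemma}
\begin{proof}
In a block, let $\Lambda$ be the set of labels with a positive majority. Given $\varphi$, at most $k$ labels hold a defective. So, as in Lemma~\ref{lem:window}, $\Lambda\ne\varphi(S_g)$ has probability at most $kb\,\theta(p)^m\le1/b$.

If $F\ne S_g$, fix an element of one of the two sets that is missing from the other. For $\varphi(F)=\varphi(S_g)$ to hold, its label must equal one of at most $k$ independent labels, which has probability at most $1/b$. Hence testing whether $\varphi(F)=\Lambda$ gives the wrong answer with probability at most $2/b$. By Lemma~\ref{lem:maj}, the majority of the blocks is wrong with probability at most $(8/b)^{2ah}\le b^{-ah}\le N^{-a}$, for $b\ge64$.

By Lemma~\ref{lem:pack}, $\Lambda$ is computed as $k$ words in time $\mc O(km)$. Writing $\varphi(F)$ in the same form and comparing takes time $\mc O(k)$. The total is $\mc O(hkm)=\mc O(kn)$.
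\end{proof}

\emph{The decoder.} In each group, for $r=1,\dots,h$, run Algorithm~\ref{alg:window} with window length $r$ down to level $h+r-1$. Check its output $F_r$ by Lemma~\ref{lem:check}, and stop at the first set that is confirmed. Return the union of the confirmed sets.

Round $r\ge2$ is allowed $\mc O(knb^r)$ operations, which suffices on the event of Lemma~\ref{lem:window}. Round $1$ is allowed only $\mc O(kn)$. This also suffices, because on that event only the at most $k(h+1)$ marked nodes are kept, and each costs $\mc O(m)$ by Lemma~\ref{lem:pack}. If a round runs out of time or outputs more than $k$ nodes, set $F_r=\varnothing$. Thus $F_r$ is defined for every $r$ by the tree tests alone, and
\begin{equation}\label{eq:fail}
\mathbb P(F_r\ne S_g)\le khb^rb^{-ar}\le b^{-(a-6)r}.
\end{equation}

\emph{Error probability.} There are $Gh\le2N$ candidate sets, so all checks are correct except with probability $2N^{1-a}$. By~\eqref{eq:fail}, $F_h=S_g$ in every group except with probability $N^{7-a}$. When both events hold, the decoder returns $S$.

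\emph{Decoding complexity.} If all checks are correct, round $r\ge2$ runs only in groups with $F_{r-1}\ne S_g$. Let $X_r$ be the number of these groups, and put $t=\lceil Gb^{-2r}\rceil$. The groups are independent, so~\eqref{eq:fail} and $r-1\ge r/2$ give
\[
\mathbb P(X_r\ge t)\le\Bigl(\frac{eG}{t}\,b^{-(a-6)r/2}\Bigr)^t\le b^{-(a-12)rt/2}\le K^{-(a-12)/6}=K^{-A-1}.
\]
The second inequality uses $eG/t\le b^{3r}$, and the third uses $b^{3rt}\ge tb^{3r}\ge Gb^2\ge K$. There are at most $h\le K$ rounds, so with probability at least $1-K^{-A}$ we have $X_r<Gb^{-2r}$ for all $r\ge2$. Then
\[
D=\mc O(kn)\Bigl(G+\sum_{r\ge2}X_rb^r\Bigr)=\mc O(Gkn)=\mc O(K\log N).
\]

Adding the failure probabilities proves the following.

\begin{theorem}\label{thm:opt}
Fix $\rho,\rho'<\frac12$ and $A>0$. For all $K$ with $\log_2N\le K\le N$, a nonadaptive scheme with $\mc O(K\log N)$ tests and decoding complexity $\mc O(K\log N)$ recovers $S$ exactly, with error probability $\mc O(K^{-A})$.
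\end{theorem}

\section{Conclusions and Remarks}
The theorem of Li and Mazumdar follows from one observation: a sliding majority only has to be right on the pure windows, and these are few and are fixed before any test is run. Letting the window length depend on the outcomes then brings the decoding complexity down to the order of the number of tests.

Only Lemma~\ref{lem:pack} handles several outcomes in one operation. Without it, the first round and the checks cost a factor $b$ more, and the scheme of Section~\ref{sec:opt} decodes in time $\mc O(K\log^{3/2}N)$. We do not know whether $\mc O(K\log N)$ is possible without packing. That scheme also adds check tests to the tree, so it does not decide the conjecture in~\cite{LM24} that binary splitting alone needs $K^{1+\epsilon}$ operations.

\end{document}
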